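# Fletcher–Reeves and Dai–Yuan methods with a Majorize-Minimize line search can be exponentially slow on a logarithmic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear conjugate gradient methods converge on logarithmic barrier criteria when they use the majorize-minimize (MM) line search of Chouzenoux, Moussaoui and Idier. The constants of the proof can grow exponentially as the barrier parameter $\mu$ decreases. For convex quadratic objectives and linear constraints, we determine for which of the classical conjugacy formulas this growth is real. We give a fixed problem with two variables and two constraints, and a starting point on its central path, such that the unrestarted Fletcher–Reeves and Dai–Yuan methods keep a constant optimality gap during $e^{5/\mu}$ iterations, for all small $\mu$. This holds for any number of MM sub-iterations, for exact line search, and for strong Wolfe searches with curvature constant at most $1/2$. For MM steps and a fixed gradient tolerance, the order $1/\mu$ of the exponent is optimal. In contrast, the Polak–Ribière–Polyak, Liu–Storey and Hestenes–Stiefel methods with MM steps reach a gradient norm $\epsilon$ in $O(\mu^{-2}\epsilon^{-4})$ iterations on each such problem with bounded level sets.

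**Key words.** barrier function, majorize-minimize line search, nonlinear conjugate gradient, lower bound

**AMS subject classifications.** 65K05, 90C51, 90C60

## 1. Introduction

We are interested in the number of iterations needed to solve

$$\min_{x\in\mathcal C}\ F(x)=P(x)-\mu\sum_{i=1}^m\log c_i(x),\qquad \mathcal C=\{x\in\mathbb R^n:\ c_i(x)>0,\ i=1,\dots,m\},\tag{1.1}$$

where $P$ is a convex quadratic with Hessian $Q$, and the $c_i$ are affine with gradients $a_i$. Interior point methods solve (1.1) for decreasing values of $\mu$, so the dependence on $\mu$ matters.

Chouzenoux, Moussaoui and Idier [2] designed an MM line search for such criteria. They established convergence for six nonlinear conjugate gradient (NLCG) methods [2, Th. 5.2 and 5.3]: Polak–Ribière–Polyak (PRP), its nonnegative version PRP+, Liu–Storey (LS), Hestenes–Stiefel (HS), Fletcher–Reeves (FR) and Dai–Yuan (DY). Their analysis uses the Lipschitz constant of $\nabla F$ on the initial level set, which can be exponentially large in $1/\mu$. We ask whether these theorems can be improved to polynomial bounds.

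The answer depends on the formula. Let $N$ be the first index at which $\|\nabla F\|\le\epsilon$. For MM steps without restarts, and problems with bounded level sets, we prove the following.

- For FR and DY, $N>e^{5/\mu}$ on a fixed problem in the plane, for $\epsilon\le1/2$ and small $\mu$ (Theorem 4.4).
- For FR and DY, $N\le\exp(C\mu^{-1}\epsilon^{-2})$ always holds (Theorem 5.3).
- For PRP, PRP+, LS and HS, $N\le C\mu^{-2}\epsilon^{-4}$ always holds (Theorem 5.4).

Here $\mu,\epsilon\in(0,1]$, and $C$ depends on $P$, the constraints and the starting point. The lower bound also covers exact line search and strong Wolfe searches with curvature constant at most $1/2$. Exact arithmetic is assumed throughout.

In §2 we recall the algorithms and earlier work. The counterexample is built in §3 and analysed in §4. The upper bounds are proved in §5. In §6 we show that the lower bound affects a single outer iteration of an interior point method with a fixed reduction factor.

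## 2. Conjugate gradient strategies

### 2.1. Problem statement

Write $g_k=\nabla F(x_k)$ and $y_k=g_{k+1}-g_k$. The NLCG recurrence is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=\pm(-g_{k+1}+\beta_{k+1}d_k).$$

As in [2], the sign is chosen so that $g_k^Td_k\le0$. If this product vanishes, a null step is made and $\beta_{k+1}=0$. We denote by $\theta_k$ the angle between $d_k$ and $-g_k$.

FR and DY use

$$\beta_{k+1}^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_{k+1}^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

PRP, LS and HS divide $g_{k+1}^Ty_k$ by $\|g_k\|^2$, $-g_k^Td_k$ and $d_k^Ty_k$, respectively. PRP+ takes the positive part of the PRP value.

FR converges under strong Wolfe searches with curvature constant below $1/2$ [1], and DY under Wolfe searches [3]. Powell [10] observed that FR can maintain an angle close to $\pi/2$ once such an angle has occurred, whereas PRP recovers after a short step. Gilbert and Nocedal [5] turned this recovery property into a convergence proof. On smooth strongly convex functions, there are examples on which FR and PRP do no better than steepest descent [9, 4], and [4] gives nonasymptotic bounds for both methods.

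For barrier criteria, Hinder and Ye [7] pointed out the exponential size of the Lipschitz constant. They also showed that adaptive steps can be exponentially better than constant ones. Hamad and Hinder [6] give a polynomial bound for a regularized Newton method with line search.

We know of no earlier example on which FR or DY, started along $-g_0$ with exact line searches, is exponentially slower than steepest descent. Nor do we know of earlier polynomial bounds in $1/\mu$ for unrestarted NLCG methods on (1.1).

**ASSUMPTION 2.1.** *The sublevel sets of $P$ in $\overline{\mathcal C}$ are bounded, and $0<\mu\le1$.*

This implies $Q+\sum_ia_ia_i^T\succ0$, since otherwise $\mathcal C$ would contain a line on which $P$ is affine. In particular, $F$ is strictly convex.

### 2.2. Majorize-Minimize line search

Let $f(\alpha)=F(x+\alpha d)$ with $\dot f(0)<0$, and let $\alpha^*$ be its minimizer. Put $\delta_i=a_i^Td/c_i(x)$, and let $\bar\alpha$ be the step to the boundary. Let $b_1$ and $b_2$ be the sums of $-\log(1+\alpha\delta_i)$ over $\delta_i>0$ and over $\delta_i<0$.

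The line search of [2] extends the quadratic MM search of [8]. It starts from $\alpha^0=0$, and $\alpha^{j+1}$ minimizes the function $h^j$ that is tangent to $f$ at $\alpha^j$ and satisfies

$$\ddot h^j(\alpha)=d^TQd+\mu m_b^j+\mu\gamma_b^j\frac{\bar\alpha-\alpha^j}{(\bar\alpha-\alpha)^2}.$$

The last term is absent if $\bar\alpha=\infty$. The parameters are $m_b^0=\ddot b_1(0)$, $\gamma_b^0=\bar\alpha\ddot b_2(0)$ and, for $j\ge1$,

$$m_b^j=\frac{\int_0^{\alpha^j}\alpha\,\ddot b_1\,d\alpha}{\int_0^{\alpha^j}\alpha\,d\alpha},\qquad \gamma_b^j(\bar\alpha-\alpha^j)=\frac{\int_0^{\alpha^j}\alpha\,\ddot b_2\,d\alpha}{\int_0^{\alpha^j}\alpha(\bar\alpha-\alpha)^{-2}d\alpha}.$$

These are the formulas of [2, Table 3.1] after integration by parts, with the exact curvature of $P$.

**PROPERTY 2.2** (cf. [2, Lem. 5.2]). *For all $j\ge1$, $\alpha^1\le\alpha^j\le\alpha^*$.*

*Proof.* The functions $\ddot b_1$ and $(\bar\alpha-\alpha)^2\ddot b_2$ are nonincreasing, and $m_b^j$ and $\gamma_b^j(\bar\alpha-\alpha^j)$ are weighted averages of them on $[0,\alpha^j]$. Hence $\ddot h^j\ge\ddot f$ and $\dot h^j\ge\dot f$ on $[\alpha^j,\bar\alpha)$. So $\dot f(\alpha^j)\le0$ implies $\alpha^{j+1}\ge\alpha^j$ and $\dot f(\alpha^{j+1})\le0$. ∎

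Define $\sigma_k=g_{k+1}^Td_k/g_k^Td_k$. We consider two classes of line searches.

- **(M)** Every step satisfies $\alpha^1\le\alpha_k\le\alpha^*$.
- **(W)** Every step is positive, feasible, and satisfies $|\sigma_k|\le1/2$.

Class (M) contains the MM search with any number of sub-iterations, even one that varies with $k$. Both classes contain the exact search, and both are invariant under positive scaling of $d_k$.

We have $\dot h^0(\alpha)=\dot f(0)+\alpha U(\alpha)$ and $\dot f(\alpha)=\dot f(0)+\alpha V(\alpha)$, where

$$U(\alpha)=d^TQd+\mu\sum_{\delta_i>0}\delta_i^2+\frac{\mu}{1-\alpha/\bar\alpha}\sum_{\delta_i<0}\delta_i^2,\qquad V(\alpha)=d^TQd+\mu\sum_i\frac{\delta_i^2}{1+\alpha\delta_i}.$$

Therefore, under (M),

$$\alpha^1U(\alpha^1)=|\dot f(0)|,\qquad 0\le\sigma_k\le1-\frac{V(\alpha^1)}{U(\alpha^1)}<1.\tag{2.1}$$

## 3. Proposed counterexample

### 3.1. Construction of the criterion

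Let $x=(s,t)$, with constraints $s>0$ and $t>0$, and set

$$P(s,t)=\frac{200s+201t}{400}+\frac{\omega^2}{3200},\qquad \omega=80s-81t+120,\qquad x_0=(201,200).\tag{3.1}$$

Assumption 2.1 holds. Put $w=s/201+t/200-2$ and $\mu_0=100.5$. Since $\omega(x_0)=0$, we have $\nabla P(x_0)=\mu_0\nabla w$. Thus $x_0$ is the exact minimizer of (1.1) for $\mu=\mu_0$.

Informally, the first step ends near the edge $t=0$, and the iterates then slide towards the origin. Along this edge, $P$ decreases much faster than FR or DY can decrease $F$. The barrier has to absorb the difference, so the slack becomes exponentially small. At the corner, the gradient is so large that the direction needs exponentially many iterations to turn.

### 3.2. Redundant constraints

For use in §6, we allow $q\ge0$ additional constraints. If $q\ge1$, let $\Lambda=6\sqrt q$, add $q$ copies of the constraint $\Lambda+w>0$, and replace $P$ by $P+\mu qw/\Lambda$. Up to a constant, the criterion is

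$$F=P+E-\mu\log s-\mu\log t,\qquad E=\mu q\,[w/\Lambda-\log(1+w/\Lambda)],\tag{3.2}$$

with $E=0$ if $q=0$. On the box $\mathcal B=(0,201]\times(0,200]$ we have $|w|\le2$, hence

$$0\le E\le\mu,\qquad\|\nabla E\|\le\mu.$$

Moreover, $\nabla E(x_0)=0$. In §3 and §4, $\mu$ is smaller than an absolute constant, and all estimates are uniform in $q$.

On $\Omega=(0,2]\times(0,1/100]$ we have $119\le\omega\le280$. Since $\partial_sP=\frac12+\frac{\omega}{20}$ and $\partial_tP=\frac{201}{400}-\frac{81\omega}{1600}$, we get

$$\partial_s(P+E)\ge6,\qquad\partial_t(P+E)\le-5,\qquad\|\nabla(P+E)\|\le21\qquad\text{on }\Omega.\tag{3.3}$$

## 4. Analysis of the iterate series

### 4.1. Normalized directions

The following identities are classical [1, 3]. They hold for any criterion (1.1).

**LEMMA 4.1.** *Consider FR or DY under (M) or (W). As long as the gradients are nonzero, $d_k$ is a positive multiple of $p_k$, where*

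$$p_0=-\frac{g_0}{\|g_0\|^2},\qquad p_k=p_{k-1}-\lambda_k\frac{g_k}{\|g_k\|^2}.\tag{4.1}$$

*With $\tau_k=-g_k^Tp_k$, we have $\tau_0=1$ and*

- *for FR, $\lambda_k=1$ and $\tau_k=1+\sigma_{k-1}\tau_{k-1}$;*
- *for DY, $\lambda_k=1-\sigma_{k-1}$ and $\tau_k=1$.*

*In particular, $\tau_k>0$ and $0<\lambda_k\le3/2$. Moreover, $\tau_k\le3$ under (W), and also under (M) if $\sigma_j\le2/3$ for all $j<k$.*

*Proof.* For FR, take $p_k=d_k/\|g_k\|^2$. For DY, take $p_k=d_k/|g_k^Td_k|$ and note that

$$-g_k+\beta_kd_{k-1}=\frac{\|g_k\|^2}{1-\sigma_{k-1}}\Big(p_{k-1}-(1-\sigma_{k-1})\frac{g_k}{\|g_k\|^2}\Big).$$

In both cases, the formula for $\tau_k$ follows from $g_k^Tp_{k-1}=-\sigma_{k-1}\tau_{k-1}$. By induction, $0<\tau_k<2$ under (W). Under (M) we get $\tau_k\ge1$, and $\tau_k\le3$ if all previous $\sigma_j$ are at most $2/3$. As $\tau_k>0$, no change of sign occurs. ∎

In the rest of §4, the criterion is (3.2) and steps are measured along $p_k$. We write $x_k=(s_k,t_k)$ and $p_k=(-u_k,v_k)$.

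### 4.2. Curvature condition

The MM search does not enforce a curvature condition. It nevertheless satisfies one in the situations that we shall meet.

**LEMMA 4.2.** *Assume (M), $x_k\in\mathcal B$, $u_k\ge3/4$, $|v_k|\le2u_k$ and $\tau_k\le3$. If $v_k\le0$ or $s_k\le\mu$, then $\sigma_k\le2/3$.*

*Proof.* The two bound constraints have $\delta_s=-u_k/s_k$ and $\delta_t=v_k/t_k$. If $q\ge1$, the redundant ones have a common value $\delta_w$, and

$$\sqrt q\,|\delta_w|\le\frac{3u_k\sqrt q}{200(\Lambda-2)}\le\frac{3u_k}{800}\le|\delta_s|.$$

Let $\delta_*=\min(\delta_s,\delta_t)$, so that $\bar\alpha=1/|\delta_*|$. Put $T=\mu\delta_*^2/(1-\alpha^1/\bar\alpha)$ and $A=p_k^TQp_k$.

If $v_k\le0$, then $U(\alpha^1)\le A+3T$ and $V(\alpha^1)\ge A+T$.

If $v_k>0$, then $\alpha^1<s_k/u_k\le4\mu/3$. By (2.1), $\mu\alpha^1\delta_t^2\le\tau_k\le3$. Hence $(\alpha^1\delta_t)^2\le4$, and

$$U(\alpha^1)\le A+2T+\mu\delta_t^2,\qquad V(\alpha^1)\ge A+T+\mu\delta_t^2/3.$$

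In both cases $V(\alpha^1)\ge U(\alpha^1)/3$, and (2.1) gives the result. ∎

### 4.3. The first step

**LEMMA 4.3.** *Under (M) or (W),*

$$u_0\ge0.99,\qquad-1.01\le v_0<0,\qquad 1\le s_1\le2,\qquad t_1\le12\mu,\qquad F(x_1)\ge25.$$

*Proof.* We have $g_0=(1-\mu/\mu_0)(200,201)/400$, so

$$p_0=-\frac{(80000,\,80400)}{80401\,(1-\mu/\mu_0)}.$$

This gives the bounds on $u_0$ and $v_0$. We also have $\sigma_0\le2/3$, by Lemma 4.2 or by (W).

The search ray leaves the quadrant at $\bar x=(401/201,0)$. Parametrize it as $x_0+\alpha(\bar x-x_0)$, $0\le\alpha<1$. The derivative of $P$ along the ray increases from $-200.002\ldots$ to $-151.14\ldots$. Hence

$$\dot f(0)\ge-200.01,\qquad\dot f(\alpha)\le-151+\frac{\mu}{1-\alpha}+O(\mu).$$

The inequality $\sigma_0\le2/3$ gives $\dot f(\alpha_0)\ge-133.4$, so $1-\alpha_0\le\mu/17$. Thus $t_1\le12\mu$ and $x_1=\bar x+O(\mu)$. Finally, $s_1t_1<1$ and $P(\bar x)=25.42\ldots$, so $F(x_1)\ge P(x_1)\ge25$. ∎

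### 4.4. Lower bound on the number of iterations

**THEOREM 4.4.** *There is an absolute constant $\bar\mu>0$ with the following property. Let $0<\mu\le\bar\mu$ and $q\ge0$. Apply FR or DY to (3.2) from $x_0$, with a line search of class (M) or (W). Then*

$$F(x_k)-\min F\ge16\quad\text{and}\quad\|g_k\|>1/2\qquad\text{for all }0\le k\le e^{5/\mu}.$$

*Proof.* We show by induction that, for $k\le e^{5/\mu}$,

$$\tau_k\le3,\qquad u_k\ge\tfrac34,\qquad-\tfrac54\le v_k\le\tfrac15,\qquad v_k<0\ \text{ if }s_k>\mu.\tag{4.2}$$

This holds for $k=0$. Assume that it holds for all indices below some $k\ge1$.

*Location of the iterates.* The sequence $s_0,\dots,s_k$ decreases. The coordinate $t$ can increase only at a step $j$ with $s_j\le\mu$, and then by at most $\frac4{15}(s_j-s_{j+1})$. With Lemma 4.3, we get

$$x_j\in\Omega,\qquad t_j\le13\mu\qquad(1\le j\le k).\tag{4.3}$$

By (3.3), $\partial_tF(x_j)\le-5$ at these points, so the gradients are nonzero. Under (M), Lemma 4.2 applies to all steps $j<k$. Lemma 4.1 then gives $\tau_k\le3$ under either (M) or (W).

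*Decrease of the criterion.* For $1\le j<k$, convexity gives

$$F(x_j)-F(x_{j+1})\le\alpha_j\tau_j=\frac{\tau_j}{u_j}(s_j-s_{j+1})\le4(s_j-s_{j+1}).$$

Summing these inequalities, we obtain

$$F(x_j)\ge25-4s_1\ge17\qquad(1\le j\le k).\tag{4.4}$$

*Case $s_k>\mu$.* By (3.3), $\partial_sF(x_j)\ge5$ and $\partial_tF(x_j)\le-5$ for $1\le j\le k$. So (4.1) gives $u_k\ge u_0\ge0.99$ and $v_k\ge v_0\ge-1.01$. By the definition of $\tau_k$,

$$v_k\,\partial_tF(x_k)=u_k\,\partial_sF(x_k)-\tau_k\ge4.95-3>0.$$

Hence $v_k<0$, and (4.2) holds.

*Case $s_k\le\mu$.* Let $l$ be the last index with $s_l>\mu$. The previous case, applied to $l$, gives $u_l\ge0.99$ and $-1.01\le v_l<0$.

For $l<j\le k$, both coordinates of $x_j$ are at most $13\mu$. Since $P(0,0)=4.5$, we have $(P+E)(x_j)\le5$. Then (4.4) forces $s_jt_j\le e^{-12/\mu}$, so one coordinate is at most $e^{-6/\mu}$. By (3.3),

$$\|g_j\|\ge\mu e^{6/\mu}-21\ge8e^{5/\mu}.$$

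It follows from (4.1) that

$$\|p_k-p_l\|\le k\cdot\tfrac32\cdot\tfrac18e^{-5/\mu}\le\tfrac3{16}.$$

This gives (4.2) and completes the induction.

Finally, $\min F\le F(\mu,3/2)\le1$ for small $\mu$. For $k\ge1$, the claims follow from (4.4) and $\partial_tF(x_k)\le-5$. For $k=0$, they follow from $P(x_0)=201$ and the value of $g_0$. ∎

## 5. Complexity results

We return to the general problem (1.1), under Assumption 2.1 and with a line search of class (M). Fix $x_0\in\mathcal C$ and $0<\epsilon\le1$, and let $N$ be the first index with $\|g_N\|\le\epsilon$. The letter $C$ denotes positive constants that depend only on $P$, the constraints and $x_0$. Its value may change from line to line.

### 5.1. Zoutendijk condition without the Lipschitz constant

**LEMMA 5.1.** *We have $F(x_0)-\min F\le C$. On the level set $\mathcal L=\{F\le F(x_0)\}$,*

$$\sum_i\frac{\mu}{c_i(x)}\le C(1+\|\nabla F(x)\|),\tag{5.1}$$

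$$\|\nabla F(x)\|\le e^{C/\mu},\qquad e^{-C/\mu}I\preceq\nabla^2F(x)\preceq e^{C/\mu}I.\tag{5.2}$$

*Proof.* On $\overline{\mathcal C}$, $P$ grows at least linearly, while $\sum_i\log c_i(x)\le C\log(2+\|x\|)$. So the sets $\mathcal L$ lie in a bounded set independent of $\mu$. On $\mathcal L$, it follows that $F\ge-C$ and $e^{-C/\mu}\le c_i\le C$. Together with $Q+\sum_ia_ia_i^T\succ0$, this gives (5.2). Inequality (5.1) follows from

$$\mu\sum_i\frac{c_i(x_0)}{c_i(x)}=(\nabla F(x)-\nabla P(x))^T(x-x_0)+\mu m.\qquad∎$$

Put $D_k=F(x_k)-F(x_{k+1})$ and $\xi_k=\|y_k\|/\|g_k\|$.

**LEMMA 5.2.** *For every nonnull step $k<N$:*

1. *$D_k\ge\mu\epsilon^2\cos^2\theta_k/C$;*
2. *$\xi_k\le C\epsilon^{-1}\big(\sqrt{D_k/\mu}+D_k/\mu\big)$;*
3. *if $D_k\le\mu/C$, then $\sigma_k\le1/2$.*

*Proof.* (1) Normalize $\|d_k\|=1$. By (5.1), $\sum_i|\delta_i|\le S$, where $S=C\|g_k\|/(\mu\epsilon)$ and $C\ge1$. Note that $\mu S\ge\|g_k\|$ and $\mu S^2\ge1$. For $\alpha\le1/(2S)$ we therefore have

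$$U(\alpha)\le M:=(2+\|Q\|)\mu S^2.$$

The step $\hat\alpha=|\dot f(0)|/M$ is at most $1/(2S)$. On $[0,\hat\alpha]$ we get $\dot f\le\dot h^0\le\dot f(0)+\alpha M\le0$. Hence $\hat\alpha\le\alpha^1\le\alpha_k\le\alpha^*$, and $D_k\ge\dot f(0)^2/(2M)$. This is the first claim.

(2) Let $e=x_{k+1}-x_k$, $r_i=c_i(x_k)/c_i(x_{k+1})$ and $\phi(r)=r-1-\log r$. Since $g_{k+1}^Te\le0$,

$$D_k\ge D_k+g_{k+1}^Te=\tfrac12e^TQe+\mu\sum_i\phi(r_i).$$

The inequality $\phi(r)\ge(r-1)^2/(2\max(1,r))$ gives

$$|r_i-1|\le\sqrt{2D_k/\mu}+2D_k/\mu.\tag{5.3}$$

Also, $\|Qe\|^2\le2\|Q\|D_k$. The claim now follows from (5.1) and

$$y_k=Qe-\sum_i\frac{\mu}{c_i(x_k)}(r_i-1)a_i.$$

(3) We have $r_i=1/(1+\alpha_k\delta_i)$. If $D_k/\mu$ is small enough, (5.3) gives $|\alpha^1\delta_i|\le|\alpha_k\delta_i|\le1/3$ for all $i$. Then $V(\alpha^1)\ge\frac23U(\alpha^1)$, and (2.1) applies. ∎

Summing the first inequality gives

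$$\sum_{k<N}\cos^2\theta_k\le\frac{C}{\mu\epsilon^2}.\tag{5.4}$$

In particular, steepest descent needs at most $C\mu^{-1}\epsilon^{-2}$ iterations, in the spirit of [7].

### 5.2. Fletcher–Reeves and Dai–Yuan methods

**THEOREM 5.3.** *Under Assumption 2.1 and (M), FR and DY satisfy $N\le\exp(C\mu^{-1}\epsilon^{-2})$.*

*Proof.* In Lemma 4.1 we now have $0<\lambda_k\le1\le\tau_k$. By (4.1),

$$0\le\|p_k\|^2-\|p_{k-1}\|^2=\frac{\lambda_k(2\tau_k-\lambda_k)}{\|g_k\|^2}\le\frac{\tau_k^2}{\|g_k\|^2}=\|p_k\|^2\cos^2\theta_k.$$

For $k<N$, let $\pi_k=\max(\|p_k\|,1/\epsilon)$. Then $\pi_0=1/\epsilon$ and $1\le\pi_k/\pi_{k-1}\le2$. Hence

$$\cos^2\theta_k\ge1-\frac{\pi_{k-1}^2}{\pi_k^2}\ge\frac14\log\frac{\pi_k^2}{\pi_{k-1}^2}.$$

By (5.4), $\pi_k\le\exp(C\mu^{-1}\epsilon^{-2})$. With (5.2), this gives

$$\cos^2\theta_k\ge\|g_k\|^{-2}\pi_k^{-2}\ge\exp(-C\mu^{-1}\epsilon^{-2}).$$

A second use of (5.4) bounds $N$. ∎

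On problem (3.1), for each fixed $\epsilon\le1/2$, Theorems 4.4 and 5.3 give $\log N=\Theta(1/\mu)$ as $\mu\to0$.

### 5.3. Polak–Ribière–Polyak, Liu–Storey and Hestenes–Stiefel methods

Under (M), a nonnull step satisfies $0<d_k^Ty_k\le-g_k^Td_k$. Therefore PRP, PRP+, LS, HS and the whole family [2, (5.12)] satisfy

$$|\beta_{k+1}|\le\frac{\|g_{k+1}\|\,\|y_k\|}{\min(\|g_k\|^2,\ d_k^Ty_k)}.\tag{5.5}$$

The next proof is a quantitative form of the recovery argument of [10, 5]. An exponentially bad direction can occur, but it is forgotten at a geometric rate.

**THEOREM 5.4.** *Under Assumption 2.1 and (M), any NLCG method obeying (5.5) at its nonnull steps satisfies $N\le C\mu^{-2}\epsilon^{-4}$.*

*Proof.* Call a step $k<N$ *short* if $D_k\le\eta\mu\epsilon^2$, and *long* otherwise. By Lemma 5.2, we can choose $\eta>0$, independent of $\mu$ and $\epsilon$, so that every nonnull short step satisfies

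$$\xi_k\le1/20,\qquad\sigma_k\le1/2,\qquad\cos\theta_k\le1/2.$$

There are at most $C\mu^{-1}\epsilon^{-2}$ long steps. Each of them has $\xi_k\le CD_k\mu^{-1}\epsilon^{-2}$ by Lemma 5.2, so

$$\prod_{k\ \rm long}(1+\xi_k)\le\exp(C\mu^{-1}\epsilon^{-2}).\tag{5.6}$$

*A global bound on the directions.* Put $\rho_k=\|d_k\|/\|g_k\|$. Since $\mathcal L$ is convex, (5.2) gives $\|y_k\|\|d_k\|/d_k^Ty_k\le\Gamma:=e^{C/\mu}$. By (5.5),

$$\rho_{k+1}\le1+\max(\xi_k\rho_k,\Gamma).$$

After a null step, $\rho_{k+1}=1$. Thus $\max(\rho_k,2+\Gamma)$ does not increase at a short step, and grows by a factor at most $1+\xi_k$ at a long one. By (5.6),

$$\rho_k\le\bar\rho:=\exp(C\mu^{-1}\epsilon^{-2})\qquad(k<N).$$

*Length of a run of short steps.* A null step is followed by a steepest descent step, which is long. So only the last step of a run can be null.

Put $\chi_k=|g_k^Td_k|/\|g_k\|^2=\rho_k\cos\theta_k\le\bar\rho$. At a nonnull short step,

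$$d_k^Ty_k\ge\tfrac12\chi_k\|g_k\|^2,\qquad|g_{k+1}^Td_k|\le\tfrac12\chi_k\|g_k\|^2,\qquad\|g_{k+1}\|\ge\tfrac{19}{20}\|g_k\|.$$

Inserting these bounds and (5.5) into the recurrence for $d_{k+1}$ yields

$$|\chi_{k+1}-1|\le\tfrac1{19}\max(1,\chi_k/2),\qquad\rho_{k+1}\le1+\tfrac1{20}\max(1,2/\chi_k)\,\rho_k.$$

If $\chi_k>2$, then $\chi_{k+1}\le\frac23\chi_k$. If $\chi_k\le2$, then $\chi_{k+1}\in[\frac{18}{19},\frac{20}{19}]$. So after $O(1+\log\bar\rho)$ steps of the run, $\chi_k$ stays in this interval.

From then on, $\rho_{k+1}\le1+\rho_k/9$. After $O(1+\log\bar\rho)$ further steps, $\rho_k\le3/2$. Then $\cos\theta_k=\chi_k/\rho_k\ge12/19>1/2$, and the step is long.

Each run therefore has length at most $C\mu^{-1}\epsilon^{-2}$. The number of runs exceeds the number of long steps by at most one, which proves the bound. ∎

## 6. Interior point example

Consider the barrier method of [2, Table 6.1], with FR or DY in place of Newton's method. One outer iteration starts from the minimizer for the parameter $\mu/\kappa$ and minimizes the criterion for $\mu$, where $\kappa\in(0,1)$ is the reduction factor.

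With $q=0$, Theorem 4.4 describes such an iteration for the small factor $\kappa=\mu/\mu_0$. The difficulty remains for a fixed factor when the number of constraints grows.

**COROLLARY 6.1.** *Fix $\kappa\in(0,1)$. For all large $m$, there is a convex quadratic program with two variables, $m$ linear constraints and objective coefficients bounded independently of $m$, with the following property. One outer iteration, started exactly on the central path and performed by FR or DY under (M) or (W), keeps a gap of at least $16$ on the barrier criterion during*

$$\exp\Big(\frac{(1-\kappa)\sqrt{m-2}}{121\,\kappa}\Big)$$

*inner iterations.*

*Proof.* Take the problem of §3.2 with $q=m-2$ and

$$\mu=\frac{\mu_0\kappa}{1+(1-\kappa)\sqrt q/6}.$$

The added objective term has coefficient $\mu q/\Lambda\le\mu_0\kappa/(1-\kappa)$. At $x_0$, the objective has gradient $(\mu_0+\mu q/\Lambda)\nabla w$, and the barrier has gradient $-(1+q/\Lambda)\nabla w$. Our choice of $\mu$ gives

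$$\mu_0+\mu q/\Lambda=(\mu/\kappa)(1+q/\Lambda).$$

So $x_0$ is the central point for the parameter $\mu/\kappa$. For large $m$, we have $\mu\le\bar\mu$ and $5/\mu\ge(1-\kappa)\sqrt q/(121\kappa)$, and Theorem 4.4 applies. ∎

## Conclusion

For convex quadratic objectives and linear constraints, the six convergence results of [2] for NLCG methods split into two groups. Those for PRP, PRP+, LS and HS can be improved to bounds polynomial in $1/\mu$. Those for FR and DY cannot, already with two variables and two constraints. Increasing the number of MM sub-iterations, or replacing the MM search by an exact one, does not help.

The lower bound concerns unrestarted methods. By (5.4), restarting along $-g_k$ every $r$ iterations gives $N\le Cr\mu^{-1}\epsilon^{-2}$ with MM steps.

We do not claim that the exponents in Theorem 5.4, or the order $\sqrt m$ in Corollary 6.1, are optimal. We also leave open whether FR and DY with MM steps can be exponentially slow when $P$ is linear.
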